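# WF-FGD: Byzantine-Robust Differentially Private Federated Optimization with Exponential Accuracy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimization must protect honest agents while tolerating Byzantine ones. Lu and Wu assert that, under $2f$-redundancy, both goals are compatible with exact convergence. At a fixed total privacy budget $\epsilon$ this is impossible, so we ask how small the error can be. We propose WF-FGD, an algorithm whose entire transcript is $\epsilon$-differentially private. For $N$ agents in dimension $d=o(N)$ and any Byzantine fraction $0<\alpha<(1-e^{-\epsilon})/2$, its error is at most $\exp(-(C-o(1))N/d)$ with high probability. The exponent $C=C(\epsilon,\alpha)$ is given by a water-filling formula and is independent of the condition number. A matching attack shows that $C$ is exactly optimal among metered algorithms, a class that contains every algorithm analyzed by sequential composition. Among all $\epsilon$-private algorithms, $C$ is optimal up to a universal factor, and up to an additive $O(\epsilon^2e^{-\epsilon})$ for $\epsilon\ge1$.

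**Keywords:** Federated optimization, Differential privacy, Byzantine robustness, Accuracy exponent

## 1. Introduction

In federated optimization, a coordinator trains a model from messages sent by agents who keep their data. These messages can reveal the data, and some senders may be malicious. Differential privacy (DP) limits the first risk by randomizing the messages. Randomization aggravates the second risk, because a false report can pass for noise.

Without privacy, $2f$-redundancy permits exact optimization despite $f$ Byzantine agents [2, 3]. The DPF-SGD algorithm of Lu and Wu [1] adds decaying Laplace noise in this setting. They assert exact convergence together with $\epsilon$-DP when $f/(N-f)<\mu/(6L)$, where $L/\mu$ is the condition number. Section 4.1 explains why one execution cannot have both properties. The question that remains is how closely the optimum can be approached when a constant fraction of the agents is Byzantine.

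**Our contribution.** We keep the objectives, the redundancy condition and the privacy definition of [1]. We replace their gradient bound by a bound on the minimizer.

- **Differential Privacy:** The whole transcript is $\epsilon$-DP under arbitrary replacement of one local objective (Theorem 3).
- **Byzantine Robustness and Convergence:** For every Byzantine fraction below $(1-e^{-\epsilon})/2$, the error is exponentially small in $N/d$, with an explicit exponent (Theorem 1).
- **Communication Efficiency:** The number of bits sent by each agent is bounded independently of $N$ and $d$.
- **Optimality:** No metered algorithm has a larger exponent. For unrestricted private algorithms we prove a nearby upper bound, but we do not close the gap (Theorem 2 and Corollary 1).

Section 2 discusses earlier work, Section 3 states the problem, and Section 4 constructs the algorithm. Sections 5 and 6 treat accuracy and privacy. Section 7 evaluates the bounds, and Section 8 concludes. Longer proofs are in the Appendix.

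## 2. Related Work

### 2.1. Accuracy-Privacy Trade-offs

Nozari et al. [4] showed that pure DP prevents exact average consensus. Asi et al. [5] obtained nearly exponential accuracy for losses with a common minimizer, assuming a trusted curator and no faulty participants. In the local model, Duchi and Rogers [6] gave information bounds for fully interactive protocols, and Joseph et al. [7] showed that such protocols can outperform those that query each user once. Pan [8] proposed stopping a user's queries according to realized likelihood ratios. Our stopping rule is of that kind.

### 2.2. Byzantine Robustness with Privacy

Gupta et al. [3] proved exact convergence for $f/(N-f)\le\mu/(3L)$, without privacy. Joint guarantees are due to Allouah et al. [9], Islamov et al. [10] and, with a trusted server, Xiang et al. [11]. They cover heterogeneous problems more general than ours, and their privacy terms decay polynomially in $N$. The lower bound of [11] sets aside the common-minimizer case. Cheu et al. [12] showed that local privacy amplifies manipulation. To our knowledge, no earlier work determines an accuracy exponent under both constraints.

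Several of our tools are classical. Censoring likelihood ratios against contamination is due to Huber [13], and weighted bisection with feedback to Horstein [14]. Resolving a list with a little side information appears in [15], and stopping a process by its range in [16]. Our attack adapts the idea of model-independent hedging [17].

## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

Logarithms are natural unless marked. Put
$$A=e^\epsilon,\qquad c=\frac{A}{(A-1)^2},\qquad \alpha_*=\frac{1-A^{-1}}2,\qquad \Psi(t)=t\log t .$$

#### 3.1.1. Randomized Response

Randomized response [18] reports a bit truthfully with probability $A/(1+A)$ and flips it otherwise. Note that $(1-\alpha)A/(1+A)>1/2$ exactly when $\alpha<\alpha_*$.

#### 3.1.2. Water-Filling

For a probability law $\chi$ on a bounded subset of $(0,\infty)$ and $s\ge0$, define
$$\Phi_\alpha(\chi,s)=\inf\Big\{\int\Psi\big((1-\alpha)z+p(z)\big)\,d\chi:\ p\ge0,\ \int p\,d\chi=s\Big\}.$$
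For $\lambda>0$, let
$$p_\lambda(z)=(\lambda-(1-\alpha)z)_+,\quad Z_\lambda(z)=\max\{(1-\alpha)z,\lambda\},\quad \varphi_\lambda=\Psi(Z_\lambda)-(1+\log\lambda)p_\lambda .$$

**Lemma 1.** The function $\varphi_\lambda$ is convex and $C^1$. Moreover,
$$\int\varphi_\lambda\,d\chi+(1+\log\lambda)s\le\Phi_\alpha(\chi,s),$$
with equality if $\int p_\lambda\,d\chi=s$.

*Proof.* The value $p_\lambda(z)$ minimizes $\Psi((1-\alpha)z+p)-(1+\log\lambda)p$ over $p\ge0$. Integrating gives the inequality and its equality case. The function $\varphi_\lambda$ equals $\Psi((1-\alpha)z)$ for $z\ge\lambda/(1-\alpha)$ and follows the tangent line below that point. ∎

Define two laws, both of mean one:
$$\nu(dz)=c\,\frac{|z-1|}{z^2}\,dz\ \text{ on }[A^{-1},A],\qquad \bar\nu=\text{law of }AU^{A-1},\quad U\sim\mathrm{Unif}(0,1).$$
Our exponents are
$$C(\epsilon,\alpha)=\Phi_\alpha(\nu,\alpha),\qquad \bar C(\epsilon,\alpha)=\Phi_\alpha(\bar\nu,\alpha).\tag{1}$$
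By Lemma 1, $C=\int Z_\lambda\log Z_\lambda\,d\nu$, where $\lambda$ is the unique solution of $\int Z_\lambda\,d\nu=1$. The same holds for $\bar C$ with $\bar\nu$. In particular, both are continuous in $\alpha\in(0,\alpha_*)$.

### 3.2. System Model

There are $N$ agents and a central coordinator (CC). The honest agents form a set $\mathcal H$, and the goal is the minimizer $\mathbf w^*$ of $\sum_{i\in\mathcal H}q^i$.

**Assumption 1 (Smoothness and strong convexity).** Each $q^i$ belongs to the class $\mathcal F$ of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$. Agent $i$ can evaluate $\nabla q^i$.

**Assumption 2 ($2f$-redundancy).** For some $1\le f<N/2$ with $|\mathcal H|\ge N-f$, every sum of at least $N-2f$ honest objectives is minimized at $\mathbf w^*$.

**Assumption 3 (Bounded minimizer).** $\|\mathbf w^*\|_\infty\le R$ for a known $R$.

Subtracting the optimality conditions for $\mathcal H$ and $\mathcal H\setminus\{i\}$ gives $\nabla q^i(\mathbf w^*)=0$. Every honest agent can therefore approximate $\mathbf w^*$. The difficulty is to convey it privately to a CC that does not know whom to trust.

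All messages are public, and the transcript determines who speaks next. The CC's messages, which include its coins, have laws determined by the transcript. An honest agent's message has a conditional law determined by the transcript and its objective.

Let $\pi_i^q(\tau)$ be the product of these conditional probabilities over the messages of agent $i$ in a transcript $\tau$, when it holds $q$. The likelihood of $\tau$ depends on $q^i$ only through this factor. For continuous messages, read densities and integrals throughout.

### 3.3. Threat Model

At most $\alpha N$ agents are Byzantine. Their set is fixed before any coins are drawn. They may know all objectives, collude, and react to every earlier message.

As in [1], an algorithm is **$\epsilon$-DP** if replacing one honest objective by any member of $\mathcal F$ changes the probability of every transcript event by a factor of at most $A$. This must hold for all inputs, redundant or not, and for every fixed Byzantine strategy, including the absence of faults.

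**Definition 1 (Metered algorithm).** An algorithm is **$\epsilon$-metered** if each agent $i$ has a data-independent default strategy, with likelihood factor $\rho_i$, such that the following holds. Before each message of $i$, the transcript determines a window $[l,u]$ with $0<l\le u\le Al$. This window contains the previous one, starting from $[1,1]$. After the message, $\pi_i^q/\rho_i\in[l,u]$ for all $q\in\mathcal F$.

Thus the privacy charge is fixed before a message is sent and is never refunded. Section 6 shows that this includes all accounting by sequential composition.

### 3.4. Design Objectives

A sequence of algorithms indexed by $N$ **attains the exponent $r$** if its output satisfies
$$\|\hat{\mathbf w}-\mathbf w^*\|_\infty\le4R\,e^{-rN/d}\tag{2}$$
with probability tending to one, uniformly over admissible problems and attacks. We seek the largest $r$ compatible with privacy.

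## 4. Proposed WF-FGD

### 4.1. The Accuracy Limit of Private Federated Schemes

Let $q_x(\mathbf w)=\frac\mu2\|\mathbf w-x\|^2$. Changing all $N$ objectives from $q_x$ to $q_{x'}$ changes probabilities by a factor of at most $e^{N\epsilon}$. The iterates therefore cannot converge in probability to $x$ in one problem and to $x'\ne x$ in the other. This is the obstruction of [4].

In [1], the convergence and privacy statements use different noise. Assumption 4 there fixes a summable sequence of variances, while Theorem 4 requires noise proportional to the horizon. In addition, their Lemma 2 fails for $x_k=1$ and $\alpha_k=\beta_k=1/(k+1)$, and strong convexity contradicts their global gradient bound. We use none of these statements.

### 4.2. Overview of the Proposed WF-FGD

Each agent trains locally and encodes the result as a binary string. The CC learns the common string block by block, from slightly biased one-bit replies. An agent whose string disagrees with a decoded block sends fair bits from then on. Its privacy loss is then controlled by the range of a random walk, which is much smaller than the sum of its steps.

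Byzantine agents can cancel such small biases for an entire round. Two devices handle this. First, a small reserve of agents verifies each block and completes any block that stalls. Second, the scores have a floor, which limits the total damage that one agent can cause over all rounds.

### 4.3. Construction of WF-FGD

#### 4.3.1. System Initialization

The parameters are a target exponent $r$, a step $h>0$, and a number of rounds $J$. Put
$$k=\lfloor rN/(d\log2)\rfloor,\qquad B=\lceil N^{2/3}\rceil,\qquad G=\lceil N^{1/3}\rceil .$$
If $k=0$, the output $0$ satisfies (2). Otherwise, the CC cuts $[-2R,2R)^d$ into cubes of side $\eta=4R2^{-k}$ and shifts them by a uniform vector in $[-\eta/2,\eta/2]^d$.

The CC draws $\lceil N^{3/4}\rceil$ agents at random and splits them at random into panels of size $\lceil\log^2N\rceil$. Agents who are not drawn are *workers*. A *poll* asks a fresh panel a binary question by randomized response and returns the majority answer.

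Each worker has a public walk $M_0=1$, $M_{j+1}=M_j+h\xi_j$, with $\xi_j=\pm1$. Let $l_j$ and $u_j$ be its running minimum and maximum. The walk is *active* while $j<J$ and
$$u_j+h\le A(l_j-h).\tag{3}$$
Afterwards it stays constant.

Let $\mathbb Q$ be the law of this walk with fair steps. Let $\mathbb P$ be its law when $\xi_j=1$ has probability $(1+h/M_j)/2$. Telescoping gives $d\mathbb P/d\mathbb Q=M_J$.

Take $Z=Z_\lambda$ with $\int Z\,d\nu=1$, and define the *score*
$$S_j=\frac{\mathbb E_{\mathbb Q}[Z(M_J)\mid M_0,\dots,M_j]}{\mathbb E_{\mathbb Q}Z(M_J)} .$$
This is a positive $\mathbb Q$-martingale with $S_0=1$. Hence, at an active step,
$$S_{j+1}=S_j(1+\beta\xi_j),\tag{4}$$
where $\beta\in(-1,1)$ is determined by the path so far.

#### 4.3.2. Private Local Model Training

Starting from $0$, each agent takes $\mathcal T=\lceil(L/\mu)\log(2^kd^{3/2}N)\rceil$ gradient steps of size $1/L$. Its *string* is the $kd$-bit index of the cube that contains its iterate, or zero if there is none. The string is padded with zeros and cut into blocks of $B$ bits.

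A worker is *on track* if its string agrees with all blocks decoded so far. A query is a map $\sigma:\{0,\dots,2^B-1\}\to\{\pm1\}$. An on-track worker with walk position $M$ and current block value $v$ replies
$$y=\begin{cases}\sigma(v)&\text{with probability }(1+h/M)/2,\\-\sigma(v)&\text{otherwise.}\end{cases}\tag{5}$$
Any other worker replies with a fair sign.

#### 4.3.3. Selection and Aggregation of Replies

*Opening* a block gives weight $\omega(v)=1$ to each of its $2^B$ possible values. *Closing* it with value $\hat v$ appends $\hat v$ to the decoded string. Closing also advances the walk of each worker who replied on that block, by the step $\xi=\sigma(\hat v)y$ computed from that worker's query and reply.

**Algorithm 1: WF-FGD (Water-Filling Federated Gradient Descent)**

In each of $J$ rounds:

1. Open the next block.
2. Visit each worker with an active walk once, as follows.
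   - Publish a threshold query $\sigma$, equal to $+1$ exactly on an initial segment, with $|\sum_v\sigma(v)\omega(v)|\le2^B$.
   - Receive $y$. Using this worker's $\beta$ from (4), set $\omega(v)\leftarrow\min\{\omega(v)(1+\beta\sigma(v)y),\,2^B\}$ for all $v$.
   - After every $G$-th update of the block, poll whether the respondent's block value has weight at least $2^{B-G}$. If so, obtain its rank among such values with $G+\lceil\log_2(N+1)\rceil$ polls. Close the block with that value and open the next.
3. Obtain the open block with $B$ polls and close it.

Stop as soon as $kd$ bits are decoded, and output the center of that cube. If the rounds or panels run out, output $0$. Malformed replies and undefined ranks are replaced by fixed defaults.

A suitable threshold exists because the signed sum passes from negative to positive in increments of at most $2^{B+1}$. The weights are piecewise constant on at most $N+1$ intervals, so the CC needs only polynomially many arithmetic operations.

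## 5. Convergence Analysis

The law $\nu$ arises from the stopping rule (3).

**Lemma 2.** As $J\to\infty$ and then $h\to0$, the $\mathbb Q$-law of $M_J$ converges weakly to $\nu$.

*Proof.* By (3), the walk stays in $[A^{-1},A]$. With $J=\infty$ it therefore stops almost surely, at a new maximum or a new minimum.

For a lattice point $l\le1$, let $u=Al+O(h)$ be the least lattice point that violates (3). The walk stops at a maximum with running minimum $l$ exactly when $u>1$ and it first reaches $u$ with running minimum $l$. By the gambler's ruin formula, this has probability
$$\frac{1-l+h}{u-l+h}-\frac{1-l}{u-l}=\frac{h(u-1)}{(u-l)(u-l+h)} .$$
Taking Riemann sums in $l$ and substituting $z=Al$ gives the density $c(z-1)/z^2$ on $(1,A)$.

In the same way, the walk stops at a minimum $l=u/A+O(h)<1$ with running maximum $u$ with probability $h(1-l)/((u-l)(u-l+h))$. This gives the density $c(1-z)/z^2$ on $(A^{-1},1)$. ∎

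### 5.1. Attainable Accuracy

**Theorem 1.** Let Assumptions 1–3 hold, and let $\epsilon>0$, $0<\alpha<\alpha_*$ and $0<r<C(\epsilon,\alpha)$. There are $h$ and $J$, depending only on $(\epsilon,\alpha,r)$, for which WF-FGD attains the exponent $r$. Each agent sends at most $J$ bits. The failure probability tends to zero uniformly in $d,L,\mu,R$.

Appendix A contains the proof.

### 5.2. Optimality

**Theorem 2.** Let $0<\alpha<\alpha_*$ and $d=o(N)$. Suppose that a sequence of algorithms attains the exponent $r$, with no restriction on rounds, message length or computation.

(a) If the algorithms are $\epsilon$-metered, then $r\le C(\epsilon,\alpha)$.

(b) If they are $\epsilon$-DP, then $r\le\bar C(\epsilon,\alpha)$.

Appendix B contains the proof.

**Corollary 1.** Let $0<\alpha<\alpha_*$ and $d=o(N)$. The supremum of attainable exponents equals $C$ for $\epsilon$-metered algorithms and lies in $[C,\bar C]$ for $\epsilon$-DP algorithms. With $b=\epsilon-1+e^{-\epsilon}$,
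$$b/64\le C\le\bar C\le b .$$
For $\epsilon\ge1$, also $\bar C-C=O(\epsilon^2e^{-\epsilon})$, uniformly in $\alpha$.

Appendix C contains the proof. In particular, the exponent remains of order $\min\{\epsilon,\epsilon^2\}$ as $\alpha\uparrow\alpha_*$.

A standard mixture argument, in the spirit of [12], explains why we stop at $\alpha_*$. When the objectives are $q_x$, corrupt each agent with probability $\alpha_*$ and let it play the strategy with likelihood $(A\pi_i^{q_{x'}}-\pi_i^{q_x})/(A-1)\ge0$. Each agent then has likelihood $(\pi_i^{q_x}+\pi_i^{q_{x'}})/2$, which is symmetric in $x$ and $x'$. For $\alpha>\alpha_*$, this attack is admissible with probability tending to one.

## 6. Privacy Analysis

### 6.1. $\epsilon$-Differential Privacy

**Lemma 3.** Every $\epsilon$-metered algorithm is $\epsilon$-DP. Conversely, suppose that the $j$-th message of each agent is conditionally $\epsilon_j$-DP, where $\epsilon_j$ is determined by the earlier transcript and $\sum_j\epsilon_j\le\epsilon$. Then the algorithm is $\epsilon$-metered.

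*Proof.* The likelihood ratio between adjacent problems is $\pi_i^q/\pi_i^{q'}\le u/l\le A$. This proves the first claim.

For the second, let $W_q$ be the law of the $j$-th message. Use the default law $\rho=c_j^{-1}\inf_qW_q$, where $c_j$ normalizes (for densities, take the essential infimum). Then $W_q/\rho\in[c_j,c_je^{\epsilon_j}]$, and this interval contains $1$. The successive products of these intervals are admissible windows. ∎

The second condition is the accounting used in [1, Theorem 4]. Under it, Hoeffding's lemma gives $\mathrm{KL}(W_q\|\rho)\le\epsilon_j^2/8$, as in [19]. By Step 5 of Appendix B, such algorithms have exponent at most $\epsilon^2/8$, even without faults.

### 6.2. Privacy of WF-FGD

**Theorem 3.** WF-FGD is $\epsilon$-metered, and hence $\epsilon$-DP, for every $N$.

*Proof.* The default strategy sends fair bits. A panel member speaks at most once, with window $[2/(1+A),\,2A/(1+A)]$.

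Fix a worker, an objective and a transcript. The polls in the transcript need not be correct. Let $m_j$ be the worker's likelihood ratio against the default after $j$ replies. Each round ends by closing its block, so $M_j$ is public before reply $j+1$.

We claim that $m_j=M_j$ whenever the worker is on track at reply $j+1$. This holds for $j=0$. If it holds for $j$, then (5) gives
$$m_{j+1}=M_j\big(1+\sigma(v)yh/M_j\big)=M_j+h\sigma(v)y .$$
If the worker is still on track at its next reply, then $v=\hat v$, so $m_{j+1}=M_{j+1}$. This proves the claim.

A worker that leaves the track never returns, and its ratio stays constant. In every case, therefore, $m_{j+1}\in[l_j-h,u_j+h]$. These windows are nested and are known before the reply. By (3), their endpoints have ratio at most $A$. ∎

## 7. Numerical Results

Table 1 evaluates (1). Its entries are values of the formulas, not results of simulations.

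**Table 1:** The exponent $C$ of WF-FGD and the upper bound $\bar C$ for all $\epsilon$-DP algorithms.

| $\epsilon$ | $C$, $\alpha=0.05$ | $\bar C$, $\alpha=0.05$ | $C$, $\alpha=0.25$ | $\bar C$, $\alpha=0.25$ |
|---|---|---|---|---|
| 1 | 0.194 | 0.256 | 0.066 | 0.071 |
| 2 | 0.781 | 0.927 | 0.423 | 0.459 |
| 4 | 2.563 | 2.677 | 1.689 | 1.734 |
| 8 | 6.442 | 6.452 | 4.684 | 4.689 |

When a quarter of the agents are Byzantine, WF-FGD is within 8% of the best possible exponent at each listed budget.

For $\epsilon=1,2,4$, sequential composition allows exponents of at most $0.125$, $0.5$ and $2$. At these budgets, WF-FGD facing 5% Byzantine agents is asymptotically more accurate than any composition-based algorithm facing none.

## 8. Conclusion

Under $2f$-redundancy, a fixed privacy budget excludes exact convergence but allows exponentially small error, even with a constant fraction of Byzantine agents. The water-filling exponent is optimal for metered algorithms and close to optimal for all private algorithms. Whether it is exactly optimal without metering remains open. Our accuracy guarantee is asymptotic in $N$ and assumes a Byzantine set fixed in advance. Small networks and adaptive corruption need further work.

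## Appendix

### A. Proof of Theorem 1

We use Hoeffding's inequality [20]. An average of $n$ variables in $[0,1]$, either independent or sampled without replacement, falls $t$ below its mean with probability at most $e^{-2nt^2}$.

**Step 1: Choice of parameters.** The function $Z(z)-(1-\alpha)z$ has $\nu$-integral $\alpha$ and vanishes unless $Z(z)=\lambda$. Therefore
$$C=(1-\alpha)\int z\log Z\,d\nu+\alpha\log\lambda .$$
By Lemma 2 and $d\mathbb P/d\mathbb Q=M_J$, we can fix $h$ and $J$ such that
$$r':=(1-\alpha)\mathbb E_{\mathbb P}\log Z(M_J)+\alpha\log\lambda-\log\mathbb E_{\mathbb Q}Z(M_J)>r .$$

**Step 2: Honest agents share a string.** Each gradient step contracts the distance to $\mathbf w^*$ by the factor $1-\mu/L$. All honest iterates thus end within $\eta/(dN)$ of $\mathbf w^*$. The random shift puts a grid hyperplane within this distance of $\mathbf w^*$ with probability at most $2/N$. Otherwise, every honest agent holds the index of the cube containing $\mathbf w^*$.

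**Step 3: All polls are correct.** The number of polls is at most
$$JN/G+(kd/B+1)\big(G+\lceil\log_2(N+1)\rceil\big)+JB=O(N^{2/3}).$$
There are therefore enough panels when $N$ is large.

Draw every agent's randomized-response coin in advance. Call an agent *good* if it is honest and its coin says to tell the truth. Put $\Delta=(1-\alpha)A/(1+A)-1/2>0$. With probability $1-o(1)$, at least $(1+\Delta)N/2$ agents are good.

Given the coins, each panel is a uniform sample. It lacks a good majority with probability at most $\exp(-\Delta^2\log^2N/2)$. By a union bound, all panels have good majorities with probability $1-o(1)$. On this event and that of Step 2, every poll is correct, whatever questions are asked.

**Step 4: Each block absorbs a bounded score.** Work on these events. An update raises the total weight by at most $|\sum_v\sigma(v)\omega(v)|\le2^B$. A block receives at most $N$ updates, so its total weight is at most $(N+1)2^B$.

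Hence at most $(N+1)2^G$ values have weight at least $2^{B-G}$. The rank polls identify the true value $v^*$, and every block is closed correctly.

At the start of each group of $G$ updates, $\omega(v^*)<2^{B-G}$. Each multiplier is less than $2$, so the cap never affects $v^*$. The product of the multipliers $1+\beta\sigma(v^*)y$ over a block is thus at most $2^B$.

These multipliers are exactly the factors in (4), for honest and Byzantine workers alike. If all $J$ rounds are completed and $n_b$ blocks are closed, then
$$\sum_{i\text{ worker}}\log S_J^i\le n_bB\log2 .\tag{6}$$

**Step 5: The total score is large.** Generate each honest reply in (5) as $y=\sigma(v)\xi$, where $\xi$ is drawn from the worker's own coins. These coins define independent walks with law $\mathbb P$. When all blocks are closed correctly, these walks coincide with the public ones.

Every walk, including a Byzantine one, satisfies $Z(M_J)\ge\lambda$. With $n=N-o(N)$ workers, it follows that
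$$\sum_i\log S_J^i\ge n\log\frac{\lambda}{\mathbb E_{\mathbb Q}Z(M_J)}+\sum_{i\text{ honest worker}}\log\frac{Z(M_J^i)}\lambda .$$
The last sum has at least $(1-\alpha)N-o(N)$ terms, which are independent, bounded and nonnegative. With probability $1-o(1)$, the right side is at least $(r'-o(1))N\ge rN$.

**Step 6: Termination.** Suppose that these events hold and the algorithm has not stopped after $J$ rounds. Then $n_bB<kd$, and (6) gives $rN<kd\log2\le rN$, a contradiction. The correct cube is therefore decoded, and
$$\|\hat{\mathbf w}-\mathbf w^*\|_\infty\le\eta/2\le4Re^{-rN/d}.\qquad∎$$

### B. Proof of Theorem 2

Let $\delta=4Re^{-rN/d}$. Choose a grid $\mathcal X\subset[-R,R]^d$ with $\lceil R/\delta\rceil$ points per coordinate and spacing greater than $2\delta$. Then $\log|\mathcal X|\ge rN-d\log4$. In problem $x\in\mathcal X$, all honest agents hold $q_x$. We write $\pi_i^x$ for $\pi_i^{q_x}$.

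**Step 1: Defaults and windows.** In case (a), these are given by Definition 1.

In case (b), consider a transcript of positive likelihood in some fault-free problem. Changing only agent $i$'s objective shows that $\pi_i^x\le A\pi_i^{x'}$ for all $x,x'\in\mathcal X$. Put $\underline\pi_i=\min_x\pi_i^x$. When $i$ speaks after $\tau$, define its default law by
$$\rho(y)=\frac{\underline\pi_i(\tau y)}{\gamma\,\underline\pi_i(\tau)},\qquad \gamma=\sum_y\frac{\underline\pi_i(\tau y)}{\underline\pi_i(\tau)}\in(0,1].$$
The ratio $l=\underline\pi_i/\rho_i$ is multiplied by $\gamma$, whatever $y$ is. The windows $[l,Al]$ are therefore known before each message, contain every $\pi_i^x/\rho_i$ after it, and move only downward. The initial window is $[1,A]$.

The attack below sends only messages in the support of $\rho$, so these bounds remain valid under attack.

**Step 2: A law for each window.** For a window $I$ and $m\in I$, we construct a probability law $K_I(m)$ with three properties.

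- (i) It has mean $m$ and is affine in $m$.
- (ii) If $I'$ succeeds $I$ and $m\in I\cap I'$, then $\int\varphi\,dK_{I'}(m)\le\int\varphi\,dK_I(m)$ for every convex $\varphi\in C^1(0,\infty)$ that is bounded near $0$.
- (iii) For the initial window and $m=1$, it equals $\nu$ in case (a) and $\bar\nu$ in case (b).

*Case (a).* For $I=[l,u]$, let
$$K_I(m)=\frac{m-l}{(A-1)l}\,\delta_{Al}+\frac{A(u-m)}{(A-1)u}\,\delta_{u/A}+c\,\frac{|z-m|}{z^2}\mathbf 1_{[u/A,\,l]\cup[u,\,Al]}(z)\,dz .$$
This is nonnegative and affine in $m\in[l,u]$. Write $D(z,z')=\varphi(z)-\varphi(z')-\varphi'(z')(z-z')\ge0$. Differentiating gives
$$\partial_u\!\int\!\varphi\,dK_I(m)=-\frac{c(u-m)}{u^2}D(u,u/A),\qquad \partial_l\!\int\!\varphi\,dK_I(m)=\frac{c(m-l)}{l^2}D(l,Al).$$
Enlarging the window therefore cannot increase the integral, which is (ii). For affine $\varphi$, both derivatives vanish. At $l=u=m$ the measure is $\nu$ scaled by $m$. So its mass is always $1$ and its mean is $m$, which gives (i) and (iii).

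*Case (b).* For $I=[l,Al]$, put mass $(m-l)/((A-1)l)$ at $Al$. Distribute the remaining mass as $lY$, where $Y\sim\bar\nu$. Properties (i) and (iii) are immediate.

The function
$$F(l)=\mathbb E\varphi(lY)=\frac{l^{-1/(A-1)}}{A-1}\int_0^l\varphi(Av)\,v^{1/(A-1)-1}\,dv$$
is convex and satisfies $F'(l)=(\varphi(Al)-F(l))/((A-1)l)$. Hence
$$\int\varphi\,dK_I(m)=F(l)+(m-l)F'(l).$$
This is the tangent to $F$ at $l$, evaluated at $m\ge l$. It cannot increase when $l$ decreases, which gives (ii).

**Step 3: The attack.** Fix $a\in(0,\alpha)$, and use $a$ in place of $\alpha$ in $p_\lambda$ and $\varphi_\lambda$. Corrupt each agent independently with probability $a$. A corrupted agent follows a strategy with likelihood factor $v_i^x$, which we define recursively.

Track the quantities
$$m=\pi_i^x/\rho_i,\qquad s=a\,v_i^x/\rho_i,$$
starting from $m=1$ and $s=a$. Suppose that agent $i$ is about to speak, with old window $I$, new window $I'$ and default law $\rho$. The next ratio $m'(y)$ lies in $I'$ and has $\rho$-mean $m$, so $m\in I'$.

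If $s>0$, choose $\lambda>0$ such that $\int p_\lambda\,dK_{I'}(m)=s$. This is possible by continuity. Set
$$s'(y)=\int p_\lambda\,dK_{I'}(m'(y)).$$
By (i), $\sum_y\rho(y)s'(y)=s$. The corrupted agent can therefore send $y$ with probability $\rho(y)s'(y)/s$, which makes $s'(y)$ the next value of $s$.

Apply the equality case of Lemma 1 together with (i), then (ii), and then Lemma 1 again:
$$\begin{aligned}\sum_y\rho(y)\,\Phi_a\big(K_{I'}(m'(y)),s'(y)\big)&=\int\varphi_\lambda\,dK_{I'}(m)+(1+\log\lambda)s\\&\le\int\varphi_\lambda\,dK_I(m)+(1+\log\lambda)s\\&\le\Phi_a\big(K_I(m),s\big).\end{aligned}\tag{7}$$
If $s=0$, put $s'=0$. The same bound then follows from (i) and (ii) with $\varphi(z)=\Psi((1-a)z)$.

**Step 4: Information bound.** Let $P_x$ be the transcript law under this attack. Let $P_0$ be the transcript law when all agents use their defaults. Because corruptions are independent,
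$$\frac{dP_x}{dP_0}=\prod_i\zeta_i,\qquad \zeta_i=(1-a)m_i+s_i .$$
Under $P_x$, the speaking agent's message thus has conditional law $W(y)=\rho(y)\zeta'(y)/\zeta$.

Define this agent's potential by
$$V=\Phi_a(K_I(m),s)/\zeta-\log\zeta .$$
Jensen's inequality and (i) give $\Phi_a(K_I(m),s)\ge\Psi(\zeta)$, so $V\ge0$. Dividing (7) by $\zeta$ and rearranging yields
$$\mathrm{KL}(W\|\rho)+\sum_yW(y)V'(y)\le V .$$
The potential does not change when others speak. By (iii), its initial value $V_0$ is $C(\epsilon,a)$ in case (a) and $\bar C(\epsilon,a)$ in case (b).

Summing over messages and agents with the chain rule gives
$$\mathrm{KL}(P_x\|P_0)\le NV_0 .$$
This holds for every finite prefix of the transcript. By monotone convergence of relative entropy, it also holds for infinite transcripts.

**Step 5: Fano's inequality.** Let $X$ be uniform on $\mathcal X$. Since $P_0$ does not depend on $x$, the mutual information between $X$ and the transcript is at most $NV_0$.

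Because $a<\alpha$, the attack is admissible with probability $1-o(1)$. By (2), the point of $\mathcal X$ nearest to $\hat{\mathbf w}$ then equals $X$ with probability $1-o(1)$. Fano's inequality gives
$$(1-o(1))(rN-d\log4)\le NV_0+\log2 .$$
Hence $r\le V_0$. Letting $a\uparrow\alpha$ proves both parts. ∎

### C. Proof of Corollary 1

The statements on attainable exponents, and hence $C\le\bar C$, follow from Theorems 1–3.

**Step 1: Two integrals.** Let $b'=A-1-\epsilon\ge b$. Direct integration gives
$$\int\Psi\,d\bar\nu=b,\qquad \int\Psi\,d\nu=c\int_0^\epsilon t(e^t+e^{-t}-2)\,dt=b-\frac{b^2}{b+b'}\ge\frac b2 .$$
Taking $p\equiv\alpha$ in (1) and using convexity gives $\bar C\le b$.

**Step 2: The universal factor.** Let $g(t)=t\log t-t+1\ge0$, so that $C=\int g(Z)\,d\nu$. Keep only the range where $t=(1-\alpha)z\ge1$. Since $(1-\alpha)A\ge(A+1)/2$,
$$C\ge c\int_1^{(A+1)/2}g(t)\,\frac{t-1}{t^2}\,dt\ge\frac1{16}\int_1^Ag\,d\nu .$$
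For the last inequality, substitute $t=(1+z)/2$. Then $t\le z$, and $g(t)\ge g(z)/4$ because $g(t)/(t-1)^2$ is decreasing.

The substitution $z\mapsto1/z$ gives
$$\int_{1/A}^1g\,d\nu=\int_1^A(z-1-\log z)\,d\nu\le\int_1^Ag\,d\nu .$$
Since $\int g\,d\nu=\int\Psi\,d\nu\ge b/2$, we obtain $C\ge b/64$.

**Step 3: The additive gap.** The inequality $\Psi(t+t')\ge\Psi(t)+\Psi(t')$ and Jensen's inequality give
$$C\ge(1-\alpha)\Big(b-\frac{b^2}{b+b'}\Big)+\Psi(\alpha)+\Psi(1-\alpha).$$
For $\bar\nu$, put $\theta=\alpha/((1-\alpha)(A-1))<1$. The water level is $\bar\lambda=(1-\alpha)A\theta^{1-1/A}$. Integrating in the variable $U^A$ gives
$$\begin{aligned}\bar C&=\log\bar\lambda+(1-\alpha)(1-A^{-1})(\theta-1-\log\theta)\\&=(1-\alpha)b+\Psi(\alpha)+\Psi(1-\alpha)+\alpha\Big(\frac{1-\log\theta}{A}-\log(1-A^{-1})\Big).\end{aligned}$$
For $\epsilon\ge1$, the last term is $O(\epsilon e^{-\epsilon})$ uniformly in $\alpha$, because $-\alpha\log\theta\le\epsilon+1$. Also $b^2/(b+b')=O(\epsilon^2e^{-\epsilon})$. Subtracting the lower bound on $C$ completes the proof. ∎
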